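# Cascading Reinforcement Learning without a Click Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading reinforcement learning (RL), an agent shows a list of items, the user clicks the first attractive one, and the click drives the user to a new state. Existing guarantees rest on estimating attraction probabilities, so they need a small state space or a parametric click model. We show that when the list length is unrestricted, attraction need not be modeled at all.

Suppose that the transition after a click is linear in $d$ known features. The set of attractive items may follow any unknown distribution, with any correlation between items and any dependence on a possibly infinite state space. We give a polynomial-time algorithm with regret $\tilde O(d\sqrt{H^3K}+d^4H^6)$ over $K$ episodes of length $H$. Its main tool is an estimator, derived from the envelope theorem, that measures a change in the value function from a single click.

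We prove a matching lower bound that holds even for time-homogeneous models with independent attraction. Cascade feedback therefore costs a factor $\sqrt H$ that ordinary time-homogeneous linear MDPs do not pay. For bounded lists and general choice models, we reduce the RL problem to its one-step version with no loss in the exponent of $K$.

## 1 Introduction

Cascading bandits (Kveton et al., 2015) describe a user who scans a ranked list and stops at the first attractive item. Du, Srikant and Chen (2024) added user states to this model, so that a click also affects the rest of the session. For $S$ states, $N$ items and independent attraction, they obtained regret $\tilde O(H\sqrt{HSNK})$ in polynomial time. Their algorithm learns an attraction probability for each state-item pair.

Attraction is the hardest part of such a system to model. In a video feed, the effect of watching a video may be well summarized by a few features. Which videos the user is willing to open can depend on the entire viewing history, and similar videos tend to be accepted or rejected together. If states rarely repeat, this behavior cannot be estimated without strong assumptions. We ask whether a near-optimal policy can be learned anyway.

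There is a reason for hope: if the long-term value of each click were known, sorting by value would be optimal for every user. The difficulty is that these values depend on attraction at later steps. Least-squares value iteration learns them by re-evaluating its newest value function at previously visited states, and cascade feedback forbids this. The agent saw the best attractive item under the *old* ranking, but does not know what the user would have clicked under the new one. Each change of ranking thus invalidates the stored regression targets.

We repair the targets with a small number of new episodes. In these episodes, the agent ranks by a uniformly random interpolation of the old and new scores. The score difference of the clicked item is then an unbiased estimate of the change in value, and its variance is small whenever that change is small. A small fraction of the episodes suffices to keep all old data usable.

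Our contributions are the following.

- **Upper bound.** For unrestricted lists and linear item-level transitions, our algorithm `EnvelopeVI` has regret $\tilde O(d\sqrt{H^3K}+d^4H^6)$ with no assumption on attraction (Theorem 1). The bound depends on neither the number of states nor the number of items.
- **Lower bound.** Regret $\Omega(d\sqrt{H^3K})$ is unavoidable even in the time-homogeneous model with independent attraction (Theorem 2). This determines the minimax rate for large $K$, up to logarithmic factors.
- **Bounded lists.** If the list cannot hold all items, some assumption on attraction is necessary. We show that learnability of the one-step problem is necessary and sufficient, for any choice model and any constraint on lists (Theorem 3).

## 2 Related Work

**RL with item lists.** Ie et al. (2019) decompose the value of a slate into item values and a choice model. Du et al. (2024) give regret bounds for tabular cascades. The closest work with large state spaces is by Lee and Oh (2025). They allow general function approximation for item values, and assume multinomial logit choices with linear utilities. Both analyses estimate the choice model. Boutilier et al. (2018) show that decision lists are optimal in MDPs with random action sets. In that model, and in the regret analyses of Drago et al. (2025) and Chen and Zhang (2026), the agent sees the available set. Here it is hidden.

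**Linear MDPs.** For the model of Jin et al. (2020), Agarwal et al. (2023) and He et al. (2023) attain the leading term $d\sqrt{H^3K}$. Zhao et al. (2026) attain it with lower-order term $d^5H^4$. These algorithms re-evaluate value functions on stored states, so they do not apply here. The on-policy algorithm of Liu et al. (2023) uses fresh data and has sample complexity of order $\varepsilon^{-3}$. Zhang et al. (2024) remove the factor $\sqrt H$ for time-homogeneous models. Kash et al. (2024) reduce tabular discounted RL to slowly changing adversarial bandit algorithms, whereas our reduction uses stochastic ones.

**Techniques we build on.**

- The envelope formula is classical (Milgrom and Segal, 2002). Estimating its integral at one random point is used to compute payments in auctions (Archer et al., 2003; Babaioff et al., 2015).
- Weighting samples by inverse uncertainty is due to He et al. (2022). Zhao et al. (2023) use related weights to adapt to unknown variances.
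- Monotone, rarely updated value estimates follow He et al. (2023).
- Rolling in with earlier policies follows Bagnell et al. (2003) and Agarwal et al. (2020).

To our knowledge, the use of the envelope formula to correct censored Bellman targets is new.

## 3 Problem Formulation

The state space $\mathcal S$ is an arbitrary measurable space. The item set $\mathcal I$ contains $N$ regular items and a virtual item $a_\bot$ that stands for no click. The action set $\mathcal A$ consists of the ordered lists of at most $m$ regular items. Unlike Du et al. (2024), we allow the empty list. Until Section 6 we take $m=N$.

An episode starts at a state drawn from an unknown distribution $\nu$. At step $h\in[H]$:

1. The agent observes $s_h$ and shows a list.
2. The user draws a set $X$ of attractive regular items from $\mathcal Q_h(\cdot\mid s_h)$.
3. The user clicks the first listed item that belongs to $X$, or $a_\bot$ if there is none. We write $z_h$ for the pair formed by $s_h$ and the clicked item.
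4. The agent observes the click and receives $r_h(z_h)\in[0,1]$. The next state is drawn from $p_h(\cdot\mid z_h)$.

The reward functions are known, as in Du et al. (2024). The set $X$ is never observed, and **the kernels $\mathcal Q_h$ are unknown and arbitrary**. The model of Du et al. (2024) has finite $\mathcal S$, product distributions $\mathcal Q_h(\cdot\mid s)$, and $r,p,\mathcal Q$ that do not depend on $h$.

**Assumption 1 (Linear item-level transitions).** There are a known map $\phi:\mathcal S\times\mathcal I\to\mathbb R^d$ and unknown $\mathbb R^d$-valued measures $\mu_h$ such that $p_h(\cdot\mid z)=\phi(z)^\top\mu_h(\cdot)$. Moreover, $\|\phi(z)\|_2\le B$, and $\|\int g\,d\mu_h\|_2\le\sup|g|$ for every bounded measurable $g$.

The usual normalization of linear MDPs gives $B=\sqrt d$ after rescaling. Our bounds depend only logarithmically on $B$.

A *score* is a function $w:\mathcal S\times\mathcal I\to[0,H]$. Let $f_h(s,A,w)$ be the expected score of the click when list $A$ is shown in state $s$ at step $h$. Define
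$$V_h[w](s)=\max_{A\in\mathcal A}f_h(s,A,w),\qquad u_h[w]=\int V_{h+1}[w]\,d\mu_h ,$$
with $V_{H+1}[\cdot]=0$. All scores at step $H+1$ are zero. The Bellman optimality equation reads
$$w^*_h(z)=r_h(z)+\phi(z)^\top u_h[w^*_{h+1}],\qquad V_h^*=V_h[w_h^*]. \tag{1}$$

Policies may be mixtures of Markov policies. Let $V^\pi$ be the expected return of $\pi$, and let $V^*=\int V_1^*\,d\nu$. If $\pi^k$ is played in episode $k$, the regret is $\mathcal R(K)=\sum_{k=1}^K(V^*-V^{\pi^k})$. The notation $\tilde O$ hides logarithms of $d,H,K,B$ and $1/\delta$.

## 4 An Envelope Estimator for Cascading RL

The agent cannot evaluate $V_h[w](s)$ at any state. It can, however, sample this quantity when it visits $s$. Let $\mathtt{Sort}(w)$ be the rule that lists, in descending order of $w(s,\cdot)$, the regular items whose score exceeds $w(s,a_\bot)$. Ties are broken in a fixed order.

**Lemma 1 (Sorting).** For every attraction law, $\mathtt{Sort}(w)$ attains $V_h[w](s)$ in every state $s$.

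This is the decision-list observation of Boutilier et al. (2018); see also Lemma 1 of Du et al. (2024). The next lemma shows that the *difference* of two values can also be sampled with one click.

**Lemma 2 (Envelope estimator).** Let $w'\le w$ be scores. In state $s$, draw $U$ uniformly from $[0,1]$ and show $\mathtt{Sort}(w'+U(w-w'))$. Let $z$ be the resulting state-click pair. Then
$$\mathbb E[(w-w')(z)]=V_h[w](s)-V_h[w'](s),$$
$$\mathbb E[(w-w')(z)^2]\le H\big(V_h[w](s)-V_h[w'](s)\big).$$

Both proofs are in Appendix A.

**Remark.** Sampling the two values separately gives variance of order $H^2$, however close they are. In Lemma 2, the variance vanishes with their difference. Theorem 1 uses $\mathtt{Sort}$ only through these two lemmas, and Lemma 2 follows from Lemma 1 alone. The regret bound therefore holds whenever an optimal list for a given score is known, for example when the agent re-ranks a given candidate set.

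## 5 Regret Minimization without a Click Model

### 5.1 Algorithm `EnvelopeVI`

For each step $h$, the algorithm keeps an optimistic score $w_h$. It also keeps regression statistics $W_h,y_h$ such that $W_h^{-1}y_h$ estimates $u_h[w_{h+1}]$.

Scores are updated in backward *passes*. Block $h$ of a pass forms a candidate $w'\le w_h$. Replacing $w_h$ by $w'$ changes the regression target at step $h-1$. So before making the replacement, the block replays a fraction $\rho$ of the past policies and uses Lemma 2 to estimate the required correction of $y_{h-1}$.

Let $C_0$ be a sufficiently large absolute constant, and set
$$L=C_0\log\frac{2dHKB}{\delta},\quad J=8dHL,\quad \rho=\frac1{2HJ},\quad \beta_0=13\sqrt{HKL}+324H^2J^3L .$$
Write $W_t^k$ for the value of $W_t$ at the start of episode $k$, and let
$$\psi_t^k(z)=\phi(z)\big/\|\phi(z)\|_{(W_t^k)^{-1}} .$$

**Algorithm 1: `EnvelopeVI`**

Initialize $W_h=I$, $y_h=0$, $Z_h=0$, $\mathcal D_h=\emptyset$ and $w_h\equiv H-h+1$ for all $h\in[H]$. Repeat passes until $K$ episodes have been played. A pass sets $\Omega\leftarrow0$ and runs the following *block* for $h=H,H-1,\dots,1$.

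1. **Candidate.** With $\beta_h=5\sqrt{LZ_h}+\beta_0$, let
$$w'=\min\Big\{w_h,\ \big[r_h+\phi^\top W_h^{-1}y_h+\beta_h\|\phi\|_{W_h^{-1}}\big]_+\Big\}.$$
2. **Length.** If $h>1$, set $n=\lfloor\rho|\mathcal D_{h-1}|\rfloor$. If $h=1$, set $w_1\leftarrow w'$ and $n=\infty$.
3. **Play $n$ episodes.** In episode $k$, write $w_h^k=w'$ and $w^k_t=w_t$ for $t>h$.
   - *Replay.* If $h>1$, draw $i$ uniformly from $\mathcal D_{h-1}$ and run $\pi^i$, with fresh randomness, for steps $1,\dots,h-1$.
   - *Probe.* At step $h$, use $\mathtt{Sort}(w'+U(w_h-w'))$ with a fresh uniform $U$. If $h>1$, record the vector $\psi^i_{h-1}(z_{h-1})\,(w_h-w')(z_h)$.
   - *Finish.* At each step $t>h$, use $\mathtt{Sort}(w_t)$.
   - *Update.* For $t=h,\dots,H$, add $k$ to $\mathcal D_t$ and set
$$W_t\leftarrow W_t+\psi_t^k(z_t)\phi(z_t)^\top,\qquad y_t\leftarrow y_t+\psi^k_t(z_t)\,w^k_{t+1}(z_{t+1}),$$
$$Z_t\leftarrow Z_t+\big(r_t(z_t)+w^k_{t+1}(z_{t+1})-w^k_t(z_t)\big)^2,\qquad \Omega\leftarrow\Omega+\|\phi(z_t)\|_{(W_t^k)^{-1}}.$$
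   - *Restart.* If $\Omega\ge1$, abandon this block and start a new pass.
4. **Commit.** Subtract from $y_{h-1}$ the sum of the $n$ records multiplied by $|\mathcal D_{h-1}|/n$. Subtract nothing if $n=0$. Set $w_h\leftarrow w'$.

The policy $\pi^k$ is the mixture that includes the draws of $i$ and $U$, so it is determined before episode $k$ begins. Replays can be nested. Their depth is at most $H$, because the block index decreases at each level.

### 5.2 Theoretical Guarantee of `EnvelopeVI`

The analysis faces two obstacles. First, the corrections must not enlarge the leading term. Their total variance is controlled by how much the scores overestimate the optimal values, which is in turn controlled by the bonuses. Second, the replay episodes must have low regret. We charge their first part to the episodes they imitate, and their second part to the bonuses they collect.

**Theorem 1 (Regret Upper Bound).** Let $m=N$ and let Assumption 1 hold. For arbitrary kernels $\mathcal Q_h$, with probability at least $1-\delta$, `EnvelopeVI` satisfies
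$$\mathcal R(K)=O\big(d\sqrt{H^3KL^3}+d^4H^6L^5\big).$$
It uses $O(Nd^3HL+N\log N)$ arithmetic operations per step.

The proof is in Appendix B. Theorem 1 also gives best policy identification: the uniform mixture of $\pi^1,\dots,\pi^K$ is $\varepsilon$-optimal after $\tilde O(d^2H^3/\varepsilon^2+d^4H^6/\varepsilon)$ episodes.

**Lower bound and optimality.** The rate $d\sqrt{H^3K}$ is familiar from models with different transitions at each step. One might expect to save a factor $\sqrt H$ when the model does not depend on $h$. This is not possible.

**Theorem 2 (Regret Lower Bound).** There are absolute constants $c,C>0$ with the following property. Let $d\ge7$, $H\ge8$ and $K\ge Cd^2H^{25}$. Every algorithm has expected regret at least $c\,d\sqrt{H^3K}$ on some instance such that

- $\mathcal S$ is finite, $m=N=2^{d-6}+112H$, and Assumption 1 holds with $B=d$;
- rewards, transitions and attraction do not depend on $h$;
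- attraction is independent across items in every state.

The proof is in Appendix C. For comparison, ordinary time-homogeneous linear MDPs with rewards in $[0,1]$ admit regret $\tilde O(d^{5.5}H\sqrt K+d^{6.5}H)$ (Zhang et al., 2024, after rescaling). At constant $d$ and $K=\mathrm{poly}(H)$, cascade feedback is therefore harder by a factor $\tilde\Omega(\sqrt H)$.

Du et al. (2024) asked whether the extra $\sqrt H$ in their tabular bound is necessary. Theorem 2 does not address the tabular case. It shows that such a factor is necessary once there are too many states to learn attraction state by state.

## 6 Bounded Lists and General Choice Models

If $m<N$, no analogue of Theorem 1 holds. Take $H=1$, reward one for every regular item, and a uniform initial distribution on $2K$ states. Give each state a single attractive item, chosen uniformly at random. In each episode the state is new with probability at least $1/2$, so the expected regret is at least $(1-m/N)K/2$.

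This obstruction already appears at $H=1$, and we show that it is the only one. Let $\mathcal A$ be any finite family of lists. Let $\mathcal C$ be any class of *choice models*, meaning kernels that map a state and a list to a distribution over $\mathcal I$. The user follows an unknown member of $\mathcal C$ at each step. The definitions of $f_h$, $V_h$ and $u_h$ are unchanged.

A *one-step learner* is given a reward function $w:\mathcal S\times\mathcal I\to[0,1]$. In round $j$, it chooses a rule $\sigma_j:\mathcal S\to\mathcal A$. It then observes an i.i.d. state $s\sim\nu$ and the click on the list $\sigma_j(s)$.

Let $R:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. The learner *has regret $R$* if, for every $\nu$, every $w$ and every model in $\mathcal C$, with probability at least $1-e^{-L}$,
$$\sum_{j\le T}\mathbb E_{s\sim\nu}\big[V[w](s)-f(s,\sigma_j(s),w)\big]\le R(T)\qquad\text{for all }T\le K .$$

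**Theorem 3 (Reduction to One Step).** Let Assumption 1 hold, and suppose that $\mathcal C$ has a one-step learner with regret $R$. Then there is an algorithm that, with probability at least $1-\delta$, satisfies
$$\mathcal R(K)=\tilde O\Big(d^{3/2}H^3\sqrt K+d^2H^4\,R\big(K/(dH^2)\big)\Big).$$
It runs in polynomial time, given calls to the learner and to the rules that the learner outputs. In particular, $R(T)=\sqrt{\kappa T}$ with $\kappa\ge1$ gives regret $\tilde O(d^{3/2}H^3\sqrt{\kappa K})$.

The proof is in Appendix D. The one-step problem is exactly the case $H=d=1$ of the RL problem, so the hypothesis is also necessary. Any regret exponent in $[1/2,1)$ that is achievable for one step is achievable for whole sessions, at a cost polynomial in $d$ and $H$.

## 7 Conclusion

With unrestricted lists and linear item-level transitions, cascading RL has minimax regret $\tilde\Theta(d\sqrt{H^3K})$ for large $K$. This rate is attained efficiently without modeling attraction. With bounded lists, the problem is learnable exactly when its one-step version is. We do not claim that the lower-order term in Theorem 1, the threshold on $K$ in Theorem 2, or the polynomial overhead in Theorem 3 is optimal.

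# Appendix

## A Proofs for the Envelope Estimator

**Proof of Lemma 1.** Under any list, the click belongs to $X\cup\{a_\bot\}$. Under $\mathtt{Sort}(w)$, it maximizes $w(s,\cdot)$ over this set, for every $X$. ∎

**Proof of Lemma 2.** Let $F(x)=V_h[w'+x(w-w')](s)$ for $x\in[0,1]$. This is the maximum of finitely many affine functions, one for each list $A$, with slopes $f_h(s,A,w-w')$. Outside a finite set of points, every maximizing list has slope $F'(x)$.

By Lemma 1, it follows that $\mathbb E[(w-w')(z)\mid U]=F'(U)$ almost surely. Averaging over $U$ gives $F(1)-F(0)$. The second claim follows from $0\le w-w'\le H$. ∎

## B Proof of the Regret Upper Bound

### B.1 Notation and the number of passes

Let $h(k)$ be the index of the block containing episode $k$, so that $k\in\mathcal D_t$ exactly when $t\ge h(k)$. Let $\mathbb E_k$ denote expectation over a run of $\pi^k$, with the history before episode $k$ held fixed. For $t\ge h(k)$, define
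$$u_t^k=u_t[w_{t+1}^k],\qquad \omega_t^k=\|\phi(z_t)\|_{(W_t^k)^{-1}},\qquad M_t^k=\psi_t^k(z_t)\phi(z_t)^\top,\qquad \bar M_t^k=\mathbb E_kM_t^k,$$
$$\xi_t^k=w^k_{t+1}(z_{t+1})-\phi(z_t)^\top u_t^k,\qquad e_t^k=w_t^k(z_t)-r_t(z_t)-\phi(z_t)^\top u_t^k,\qquad \Delta_t^k=\xi_t^k-e_t^k .$$
Thus $Z_t=\sum_{k\in\mathcal D_t}(\Delta_t^k)^2$. Scores at step $t$ lie in $[0,H-t+1]$, so $|\xi_t^k|$, $|e_t^k|$ and $|\Delta_t^k|$ are at most $H$.

By Lemma 1, $\xi_t^k$ has mean zero given the episode up to $z_t$. Telescoping gives
$$\mathbb E_k\,w_t^k(z_t)=\mathbb E_k\sum_{t'\ge t}\big(r_{t'}(z_{t'})+e^k_{t'}\big)\qquad\text{for }t\ge h(k). \tag{2}$$
Since $W_t$ only grows, $\|\psi_t^k(z)\|_{W_t^{-1}}\le1$ from episode $k$ onward.

**Lemma 3 (Potential).** The following hold deterministically.

1. For every $t$, $\sum_{k\in\mathcal D_t}\min\{1,\omega_t^k\}\le J/(2H)$.
2. There are at most $J$ passes, and hence at most $HJ=1/(2\rho)$ blocks.
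3. If $W^\circ$ is the value of $W_t$ at an earlier moment of the pass containing episode $k$, then $\|\cdot\|_{(W^\circ)^{-1}}\le2\|\cdot\|_{(W_t^k)^{-1}}$.

*Proof.* An update has the form $W'=W+\phi\phi^\top/\omega$ with $\omega=\|\phi\|_{W^{-1}}$. Hence
$$\det W'=(1+\omega)\det W,\qquad W'\preceq(1+\omega)W .$$
Also $\|\phi\|_2^2/\omega\le B\|W\|^{1/2}$, so $\|W'\|^{1/2}\le\|W\|^{1/2}+B/2$. Therefore $\|W_t\|\le(1+KB)^2$, and
$$\sum_k\min\{1,\omega_t^k\}\le2\log\det W_t\le4dL=J/(2H).$$
Each finished pass contributes at least one to $\sum_{t,k}\min\{1,\omega^k_t\}\le J/2$, which proves the second claim. Finally, $\Omega<1$ at the start of episode $k$, so $W_t^k\preceq eW^\circ$. ∎

### B.2 Concentration

Set $\alpha=1/(36J)$. Every vector $u_h[w]$ belongs to
$$\mathcal U=\{u:\ \|u\|_2\le H,\ \ 0\le\phi(z)^\top u\le H\text{ for all }z\}.$$
At any moment, let $E=\sum_k\mathbb E_k\sum_{t\ge h(k)}|e_t^k|$, summed over the episodes played so far.

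Consider a block with index $h+1\ge2$ and candidate $w'$. The set $\mathcal D_h$ and the matrix $W_h$ do not change during this block. Define its *drop* $v$ and its *mass* $g\ge0$ by
$$v=u_h[w_{h+1}]-u_h[w'],\qquad g=\sum_{k\in\mathcal D_h}\mathbb E_k[\phi(z_h)^\top v].$$

**Lemma 4 (Concentration).** With probability at least $1-\delta$, the following hold at all times and for all $h$.

**(E1)** $E\le2\sum_{k,t}|e_t^k|+2H^2L$, and $\sum_tZ_t\le2\sum_k\mathbb E_k\sum_t(\Delta_t^k)^2+H^3L$.

**(E2)** $\big\|\sum_{k\in\mathcal D_h}\psi_h^k(z_h)\xi_h^k\big\|_{W_h^{-1}}\le5\sqrt{LZ_h}+5HL$.

**(E3)** For all $u\in\mathcal U$,
$$\Big\|\sum_{k\in\mathcal D_h}(M_h^k-\bar M_h^k)(u_h^k-u)\Big\|_{W_h^{-1}}\le\alpha\sum_{k\in\mathcal D_h}\mathbb E_k|\phi(z_h)^\top(u_h^k-u)|+\frac{2dHL}\alpha+3 .$$

**(E4)** For every committed block with index $h+1$, the vector $\hat c$ subtracted from $y_h$ satisfies
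$$\Big\|\hat c-\sum_{k\in\mathcal D_h}\bar M_h^kv\Big\|_{W_h^{-1}}\le\alpha g+\frac{2HL}{\alpha\rho},$$
where $\mathcal D_h$ and $W_h$ are taken at the time of the block.

*Proof.* We use Lemmas 7 and 8 from Appendix E. Whether $k\in\mathcal D_h$ is known before episode $k$, so sums over $\mathcal D_h$ are martingale sums. Event (E1) is immediate from Lemma 7.

*(E2).* We have $\mathbb E_k(\xi_h^k)^2\le\mathbb E_k(\Delta_h^k)^2$. By Lemma 7, these terms sum to at most $2Z_h+2H^2L$. Apply Lemma 8 for each $\eta=2^{-j}/H$ with $0\le j\le K$. One of these values lies in $[\eta^*/2,\eta^*]$, where $\eta^*=\sqrt{L/(2Z_h+2H^2L)}$. It gives the bound $3\sqrt{L(2Z_h+2H^2L)}$.

*(E3).* Take a $1/(KB)$-net of $\mathcal U$, contained in $\mathcal U$, of size at most $(3HKB)^d\le e^{dL}$. For a fixed net point $u$, the $k$-th summand has norm at most $2H$. Its second moment is at most $H\,\mathbb E_k|\phi(z_h)^\top(u_h^k-u)|$. Apply Lemma 8 with $\eta=\alpha/H$ and $x=2dL$, and take a union bound. Passing from the net to $\mathcal U$ adds at most $2+\alpha$.

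*(E4).* If $n=0$, the left side is at most $H|\mathcal D_h|\le H/\rho$. Otherwise $|\mathcal D_h|/n\le2/\rho$. Condition on the history at the start of the block. By Lemma 2 and Assumption 1, each record has conditional mean
$$\frac1{|\mathcal D_h|}\sum_{k\in\mathcal D_h}\mathbb E_k\Big[\psi_h^k(z_h)\big(V_{h+1}[w_{h+1}]-V_{h+1}[w']\big)(s_{h+1})\Big]=\frac1{|\mathcal D_h|}\sum_{k\in\mathcal D_h}\bar M_h^kv .$$
Its norm is at most $H$, and its second moment is at most $Hg/|\mathcal D_h|$. After centering and scaling by $|\mathcal D_h|/n$, the records have norm at most $4H/\rho$ and total second moment at most $2Hg/\rho$. Apply Lemma 8 with $\eta=\alpha\rho/(2H)$, stopping the sequence if the block is abandoned.

The total failure probability is $O(HK+HJ)e^{-L}\le\delta$. ∎

From now on, assume that these events hold.

### B.3 Optimism

Call a candidate at step $h$ *valid* if, at the moment it is formed,
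$$\big\|y_h-W_hu_h[w_{h+1}]\big\|_{W_h^{-1}}\le\beta_h . \tag{3}$$

**Lemma 5 (Optimism and total overestimation).** Suppose that all candidates formed so far are valid. Then:

1. Every score and candidate at step $h$ is at least $w_h^*$.
2. $E\le9J\beta_0$.
3. For every $h$, $\ G_h:=\sum_{k\in\mathcal D_h}\mathbb E_k\big[\phi(z_h)^\top(u_h^k-u_h[w^*_{h+1}])\big]\le E$.

*Proof.* We first show that every score or candidate $w$ at step $h$ satisfies
$$w\ge r_h+\phi^\top u_h[w_{h+1}] \tag{4}$$
from the time it is formed. This holds for the initial scores. It holds for a new candidate by (3) and the Cauchy–Schwarz inequality. It persists because $w_{h+1}$ only decreases and $\phi^\top u_h[\cdot]$ is monotone. Backward induction with (1) gives the first claim.

By (4), $e_t^k\ge0$. The score $w_t^k$ was formed in the pass containing episode $k$, from the score $w^k_{t+1}$. The radius $\beta_t$ is at least $H$ and never decreases. So (3) and Lemma 3 give
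$$0\le e_t^k\le4\beta_t\min\{1,\omega_t^k\}.$$
Combining this with (E1) and Lemma 3,
$$E\le\frac{4J}H\sum_t\beta_t+2H^2L . \tag{5}$$

To bound the radii, fix an episode and let
$$Y_t=\sum_{h(k)\le t'<t}r_{t'}(z_{t'})+w_t^k(z_t)\in[0,H].$$
Then $\Delta_t^k=Y_{t+1}-Y_t$, and
$$\sum_t(\Delta_t^k)^2=Y_{H+1}^2-Y_{h(k)}^2-2\sum_tY_t\Delta^k_t .$$
The conditional mean of $\Delta_t^k$ is $-e_t^k$, and $\mathbb E_k\sum_te_t^k\le H$ by (2). Hence $\mathbb E_k\sum_t(\Delta_t^k)^2\le3H^2$. By (E1), $\sum_tZ_t\le6H^2K+H^3L$, and therefore
$$\sum_t\beta_t\le5\sqrt{LH\textstyle\sum_tZ_t}+H\beta_0\le2H\beta_0 .$$
Substituting into (5) proves the second claim.

Finally, $G_H=0$. For $h<H$, the $k$-th term of $G_h$ equals $\mathbb E_k[w^k_{h+1}(z_{h+1})-V^*_{h+1}(s_{h+1})]$. No policy earns more than $V_{h+1}^*$ from step $h+1$ onward. So by (2), this term is at most $\mathbb E_k\sum_{t>h}e_t^k$. ∎

### B.4 The corrected regression

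**Lemma 6 (Validity).** Every candidate is valid.

*Proof.* We use induction on the order in which candidates are formed. Consider a new candidate at step $h$, and let $u=u_h[w_{h+1}]$. Lemma 5 applies to everything that has happened before.

Let $b$ range over the committed blocks with index $h+1$. Write $v_b$, $g_b$ and $\hat c_b$ for the drop, mass and correction of block $b$, and $\mathcal D^b$ for the value of $\mathcal D_h$ during it.

For $k\in\mathcal D_h$, the score $w_{h+1}^k$ was the committed score at the time of episode $k$. Hence the later drops telescope:
$$\sum_{b:\,k\in\mathcal D^b}v_b=u_h^k-u .$$
Since $w_{h+1}^k\ge w_{h+1}\ge w_{h+1}^*$, this gives
$$\sum_bg_b=\sum_{k\in\mathcal D_h}\mathbb E_k|\phi(z_h)^\top(u_h^k-u)|\le G_h\le9J\beta_0 . \tag{6}$$

By construction,
$$W_h=I+\sum_kM_h^k,\qquad y_h=\sum_k\big(\psi_h^k(z_h)\xi_h^k+M_h^ku_h^k\big)-\sum_b\hat c_b ,$$
where $k$ ranges over $\mathcal D_h$. Using the telescoping identity again,
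$$y_h-W_hu=-u+\sum_k\psi_h^k(z_h)\xi_h^k+\sum_k(M_h^k-\bar M_h^k)(u_h^k-u)-\sum_b\Big(\hat c_b-\sum_{k\in\mathcal D^b}\bar M_h^kv_b\Big).$$
The first term has $W_h^{-1}$-norm at most $H$. We bound the others by (E2), (E3) and (E4), using (6) and the fact that there are at most $J$ blocks $b$:
$$\|y_h-W_hu\|_{W_h^{-1}}\le5\sqrt{LZ_h}+18\alpha J\beta_0+9HL+\frac{2dHL}\alpha+\frac{2HJL}{\alpha\rho}.$$
Here $18\alpha J\beta_0=\beta_0/2$. The last three terms equal $9HL+9J^2+144H^2J^3L$, which is at most $162H^2J^3L\le\beta_0/2$. This proves (3). ∎

### B.5 Proof of Theorem 1

Let $h=h(k)$. By (2),
$$V^*-V^{\pi^k}=\underbrace{\mathbb E_k\Big[V_1^*(s_1)-\sum_{t<h}r_t(z_t)-V_h^*(s_h)\Big]}_{\text{replay}}+\underbrace{\mathbb E_k\big[V_h^*(s_h)-w_h^k(z_h)\big]}_{\text{probe}}+\mathbb E_k\sum_{t\ge h}e_t^k . \tag{7}$$

*Replay term.* It vanishes if $h=1$. Otherwise it is the average, over $i\in\mathcal D_{h-1}$, of the same expression under $\pi^i$. Each such expression is at most $V^*-V^{\pi^i}$. A block has at most $\rho|\mathcal D_{h-1}|$ episodes, so it contributes at most $\rho\mathcal R(K)$. All blocks together contribute at most $\mathcal R(K)/2$.

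*Probe term.* The interpolated score lies between $w_h^*$ and $w_h$. By Lemma 1, $\mathbb E_kV_h^*(s_h)\le\mathbb E_kw_h(z_h)$. The probe term is therefore at most $\mathbb E_k(w_h-w')(z_h)$.

This is zero if $h=1$. Otherwise, by Lemma 2, it equals $g/|\mathcal D_{h-1}|$, where $g$ is the mass of the block. For $i\in\mathcal D_{h-1}$ we have $w_h^i\ge w_h\ge w'\ge w_h^*$, so $g\le G_{h-1}\le E$. This holds whether or not the block is committed. Each block thus contributes at most $\rho E$, and all blocks together at most $E/2$.

Summing (7) gives $\mathcal R(K)\le\mathcal R(K)/2+3E/2$. Hence
$$\mathcal R(K)\le27J\beta_0=O\big(d\sqrt{H^3KL^3}+d^4H^6L^5\big).$$

For the running time, each score is the minimum of a constant and at most $J$ stored functions, each of which takes $O(d^2)$ operations to evaluate. Scoring and sorting the items takes $O(NJd^2+N\log N)$ operations. The inverse matrices are maintained by rank-one updates. ∎

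## C Proof of the Regret Lower Bound

The instance has two ladders of items whose relative values drift with the remaining time. At each time, the optimal list reveals the joint attraction law along only one path in a grid, as in competing risks (Tsiatis, 1975). The paths for different times are disjoint, so we can hide a separate linear bandit on each.

### C.1 The instance

Let $D=d-6$, $\ell=56H$ and $\gamma=1-1/H$. A number $\zeta\in[0.8,1]$ is chosen below. The regular items are the vectors $x\in\{\pm1\}^D$ and two ladders $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$.

There are five ordinary states, in which all items are attractive. Rewards not mentioned are zero.

- `wait` is the initial state. It moves to `choose` with probability $1/H$ and stays otherwise.
- `choose` moves to a *display state*, whose law depends on the clicked vector $x$. Any other click acts like $x=(1,\dots,1)$.
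- `good` is absorbing and pays one for each regular item.
- `fade` pays one for each regular item. It stays with probability $\gamma$ and otherwise moves to `dead`.
- `dead` is absorbing.

All display states have the same rewards and transitions:

- Item $a_i$ pays $i/\ell$ and moves to `good` with probability $i/\ell$.
- Item $b_j$ pays $\zeta j/\ell$ and moves to `fade` with probability $\gamma\zeta j/\ell$.
- In every other case, the next state is `dead`.

Suppose that $\tau$ steps remain at a display state, including the current one. Then
$$w^*(a_i)=\frac\tau\ell\,i,\qquad w^*(b_j)=\frac\tau\ell\,\lambda_\tau j,\qquad\text{where}\quad\lambda_\tau=\frac\zeta\tau\sum_{t=0}^{\tau-1}\gamma^t .$$
For $\tau\le H$, we have $1\ge\lambda_\tau\ge0.8(1-1/e)>1/2$. Since $\gamma^t-\gamma^\tau\ge(\tau-t)/(eH)$,
$$\lambda_\tau-\lambda_{\tau+1}=\frac{\zeta\sum_{t<\tau}(\gamma^t-\gamma^\tau)}{\tau(\tau+1)}\ge\frac\zeta{2eH}>\frac8\ell . \tag{8}$$

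Choose $\zeta$ so that $|i-\lambda_\tau j|\ge\ell^{-3}$ for all $i,j\in[\ell]$ and $\tau\in[H]$. This is possible: each triple excludes an interval of length at most $4\ell^{-3}$, and the total excluded length is at most $4H/\ell<0.2$.

**Disjoint paths.** For $\tau\in[H]$, let
$$P_\tau=\big\{(\lfloor y\rfloor,\lfloor y/\lambda_\tau\rfloor):\ y\in[\ell/4,\ell/2)\big\}\subseteq[\ell-1]^2 .$$
If $(i,j)\in P_\tau$, then $\ell/4\le i\le j$ and $i/(j+1)<\lambda_\tau<(i+1)/j$. This interval has length at most $2/j\le8/\ell$. By (8), the sets $P_\tau$ are pairwise disjoint.

**Attractive sets.** Let $\mathcal T$ be the set of integers in $[H/2,H-2]$, so that $|\mathcal T|\ge H/4$. The hidden parameter consists of $\theta_\tau\in\{\pm1\}^D$ for $\tau\in\mathcal T$. Put $\theta_\tau=0$ for the other $\tau$. With $\epsilon=\sqrt{H/(128K)}$, define
$$F_x(i,j)=\epsilon\sum_\tau\langle x,\theta_\tau\rangle\,\mathbf 1\{(i,j)\in P_\tau\}.$$

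Let $\mathcal X$ consist of the singletons $\{a_{\ell/4}\}$ and $\{a_{\ell/2}\}$ and all pairs $\{a_i,b_j\}$. The law $\mathcal Q_x$ on $\mathcal X$ gives mass $1/4$ to each singleton, and
$$\mathcal Q_x(\{a_i,b_j\})=\frac1{2\ell^2}-\big[F_x(i,j)-F_x(i-1,j)-F_x(i,j-1)+F_x(i-1,j-1)\big].$$
The brackets telescope. The total mass of the pairs with $i\le i_0$ and $j\le j_0$ is therefore lowered by exactly $F_x(i_0,j_0)$. Since $F_x(\ell,\ell)=0$, the masses sum to one. The condition on $K$ gives $16\ell^2D\epsilon\le1$, so each pair has mass at least $1/(4\ell^2)$.

**Display states.** Let $n_0=HK^3$. Let $\Pi$ be a bijection from $[n_0]\times\mathcal X$ to a fixed set of display states. In state $\Pi(n,X)$, exactly the items of $X$ are attractive. Attraction is thus deterministic in every state, and in particular independent across items.

Clicking $x$ in `choose` leads to $\Pi(n,X)$, where $n$ is uniform on $[n_0]$ and $X\sim\mathcal Q_x$ independently.

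This transition law is affine in $x$. We use $D+1$ feature coordinates for $(1,x)$, and five for the transition probabilities to the ordinary states. Each coordinate measure is a probability measure or half the difference of two. After rescaling by $\sqrt d$, Assumption 1 holds with $B=d$. The features and rewards do not depend on $(\theta,\Pi)$.

### C.2 Proof of Theorem 2

**Step 1: the identity of a display state is uninformative.** Draw $\Pi$ uniformly at random, and draw the indices $n$ for all $K$ episodes in advance. They are distinct with probability at least $1-K^2/n_0$. Given this event, each display state visited is uniform among those not yet seen, independently of $X$ and of the past. Its identity can then be treated as internal randomness of the algorithm.

It thus suffices to study the *ideal experiment*, in which the agent knows only that it is in a display state and $X\sim\mathcal Q_x$. By Lemma 1, the optimal value is the same in both experiments. The expected regret averaged over $\Pi$ is at least the ideal regret minus $HK\cdot K^2/n_0=1$. The ideal regret is the expected sum of the nonnegative one-step gaps.

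**Step 2: correct lists reveal only one parameter.** Call a list at a display state *correct* if, for every $X\in\mathcal X$, it makes the user click the most valuable member of $X$.

Suppose that a correct list is shown with $\tau$ steps left. Let $Y$ be $\ell/\tau$ times the value of the click. The ladder values are distinct, so $Y$ determines the click. For a pair $\{a_i,b_j\}$, the event $Y\le y$ means $i\le\lfloor y\rfloor$ and $j\le\lfloor y/\lambda_\tau\rfloor$.

Since the paths are disjoint, the perturbation lowers $\Pr[Y\le y]$ by $\epsilon\langle x,\theta_\tau\rangle$ for $y\in[\ell/4,\ell/2)$, and leaves it unchanged for other $y$. In other words, it moves click probability $\epsilon\langle x,\theta_\tau\rangle$ from $a_{\ell/4}$ to $a_{\ell/2}$ and changes nothing else.

It follows that the value of $x$ in `choose` is a constant plus $\epsilon\tau\langle x,\theta_\tau\rangle/4$. For $\tau\in\mathcal T$, each coordinate in which $x$ differs from $\theta_\tau$ costs at least $\epsilon H/4$.

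**Step 3: incorrect lists are rare.** An incorrect list loses at least $\ell^{-4}$ on some set $X$ of probability at least $1/(4\ell^2)$. We may assume that the ideal regret is at most $D\sqrt{H^3K}$ for every $\theta$, since otherwise we are done. The expected number of incorrect lists is then at most $4\ell^6D\sqrt{H^3K}$.

**Step 4: information.** For $\tau\in[H-2]$, an episode reaches a display state with $\tau$ steps left with probability
$$\gamma^{H-\tau-2}/H\in\big[1/(eH),\,1/H\big].$$
This event is independent of the past and of $\theta$.

Let $\theta'$ differ from $\theta$ in one coordinate of $\theta_\tau$. Only clicks at display states can have different conditional laws under $\theta$ and $\theta'$. We bound their KL divergence by the $\chi^2$ divergence.

- A correct list at a time other than $\tau$ contributes zero.
- A correct list at time $\tau$ contributes at most $32\epsilon^2$, because two probabilities, each at least $1/4$, change by $2\epsilon$.
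- An incorrect list contributes at most the divergence between the two laws of $X$, by data processing. This is at most $\ell^2(8\epsilon)^2\cdot4\ell^2=256\ell^4\epsilon^2$.

By the chain rule, the KL divergence between the two transcripts is at most
$$32\epsilon^2\frac KH+256\ell^4\epsilon^2\cdot4\ell^6D\sqrt{H^3K}=\frac14+\frac{8\ell^{10}DH^{5/2}}{\sqrt K}\le\frac12,$$
provided that $C$ is large enough. By Pinsker's inequality, their total variation distance is at most $1/2$.

**Step 5: averaging.** Fix an episode and $\tau\in\mathcal T$. Consider the vector $x$ that the agent would pick on reaching `choose` at step $H-\tau$. It is a function of the earlier episodes and of the agent's internal randomness. By Step 4, when $\theta$ is uniform, each coordinate of $x$ differs from that of $\theta_\tau$ with probability at least $1/4$.

The average ideal regret is therefore at least
$$K\cdot\frac H4\cdot\frac1{eH}\cdot\frac D4\cdot\frac{\epsilon H}4=\frac{D\sqrt{H^3K}}{64e\sqrt{128}} .$$
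Since $D\ge d/7$ and $C$ is large, Step 1 gives a pair $(\theta,\Pi)$ with expected regret at least $c\,d\sqrt{H^3K}$. ∎

## D Algorithm and Proof for General Choice Models

### D.1 The algorithm

We keep the passes, block lengths, replays and restarts of Algorithm 1, together with its updates of $W_t$, $\mathcal D_t$ and $\Omega$. We drop the per-episode updates of $y_t$ and $Z_t$. Set
$$\beta=11H\Big(\sqrt{KL/\rho}+\big(L+R(\rho K)\big)/\rho\Big),$$
and make three changes in block $h$.

1. The candidate $w'$ is $r_h+\phi^\top W_h^{-1}y_h+\beta\|\phi\|_{W_h^{-1}}$, clipped to $[0,H-h+1]$.
2. The lists at step $h$ are chosen by a fresh copy of the one-step learner, with reward $w'/H$. The lists at steps $t>h$ are chosen by stored rules $\hat\sigma_t$. The record is $\psi_{h-1}^i(z_{h-1})\,w'(z_h)$.
3. On commit, set $w_h\leftarrow w'$, and let $\hat\sigma_h$ be the uniform mixture of the learner's $n$ rules. *Replace* $y_{h-1}$ by the sum of the records multiplied by $|\mathcal D_{h-1}|/n$. If $n=0$, take $\hat\sigma_h$ arbitrary and $y_{h-1}=0$.

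The rule used by the learner in episode $k$ is stored as part of $\pi^k$. Lemma 3 still applies.

### D.2 Proof of Theorem 3

Given the history at the start of a block, the states seen by its learner are i.i.d. and the reward function is fixed. By a union bound, we may assume that all copies of the learner satisfy their guarantee.

**Confidence.** Consider a committed block with index $h+1$ and candidate $w'$. Put
$$u=u_h[w'],\qquad \hat u_h=\int f_{h+1}(s,\hat\sigma_{h+1}(s),w')\,d\mu_h(s),\qquad \bar W=\sum_{k\in\mathcal D_h}\bar M_h^k ,$$
where $f$ is averaged over the mixture. Both $u$ and $\hat u_h$ belong to $\mathcal U$, and $\phi^\top(u-\hat u_h)\ge0$. We claim that
$$\|y_h-W_hv\|_{W_h^{-1}}\le\beta\qquad\text{for }v\in\{u,\hat u_h\}. \tag{9}$$

If $n=0$, the left side is at most $H+H/\rho$. Otherwise, write
$$y_h-W_hv=(y_h-\bar W\hat u_h)+\bar W(\hat u_h-v)+(\bar W+I-W_h)v-v .$$
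We bound the $W_h^{-1}$-norm of each term.

- The first term is the sum of the centered, scaled records. They have norm at most $4H/\rho$ and total second moment at most $2KH^2/\rho$. Lemma 8 gives $3H\sqrt{KL/\rho}+4HL/\rho$.
- The second term has norm at most $\sum_{k\in\mathcal D_h}\mathbb E_k[\phi(z_h)^\top(u-\hat u_h)]$. This equals $H|\mathcal D_h|/n$ times the learner's regret in the block, so it is at most $2HR(\rho K)/\rho$.
- The third term is $-\sum_k(M_h^k-\bar M_h^k)v$. For fixed $v\in\mathcal U$, its summands have norm at most $2H$ and total second moment at most $KH^2$. Lemma 8 and the net from (E3) give $3H\sqrt{dKL}+4dHL+2$, uniformly over $v\in\mathcal U$ and over time.
- The last term has norm at most $H$.

Since $d\le1/\rho$, these bounds sum to at most $\beta$. At step $H$, (9) holds with $y_H=u=\hat u_H=0$.

**Optimism.** Apply (9) with $v=u$. Backward induction within each pass gives
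$$w_t^k\ge r_t+\phi^\top u_t[w^k_{t+1}]\ge w_t^* .$$

Now redefine $e_t^k=w_t^k(z_t)-r_t(z_t)-\phi(z_t)^\top\hat u_t$, where $\hat u_t$ comes from the pass containing episode $k$. Step $t+1$ is played with $\hat\sigma_{t+1}$, so identities (2) and (7) hold with this definition. By (9) with $v=\hat u_t$ and Lemma 3,
$$0\le e_t^k\le4\beta\min\{1,\omega_t^k\}.$$
As in (5), it follows that $E\le4J\beta+2H^2L\le5J\beta$.

**Regret.** The replay terms in (7) sum to at most $\mathcal R(K)/2$, as before. Since $V_h^*\le V_h[w']$, the probe terms of a block with $T$ episodes sum to at most $HR(T)$. There are at most $1/(2\rho)$ blocks, so by concavity all probe terms sum to at most
$$\frac H{2\rho}R(2\rho K)\le\frac H\rho R(\rho K)\le\beta .$$
Therefore
$$\mathcal R(K)\le12J\beta=\tilde O\Big(d^{3/2}H^3\sqrt K+d^2H^4+d^2H^4R\big(K/(dH^2)\big)\Big).$$

If $K\ge dH^2$, the middle term is at most the first. If $K<dH^2$, the trivial bound $HK$ is already at most the first term. The total failure probability is $O(HJ)e^{-L}\le\delta$. ∎

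## E Technical Lemmas

In this section, $\mathbb E_k$ denotes conditional expectation given $\mathcal F_{k-1}$, for a filtration $(\mathcal F_k)$.

**Lemma 7.** Let $X_k\in[0,b]$ be adapted. Each of the following holds for all $n$ simultaneously, with probability at least $1-e^{-x}$:
$$\sum_{k\le n}X_k\le2\sum_{k\le n}\mathbb E_kX_k+bx,\qquad \sum_{k\le n}\mathbb E_kX_k\le2\sum_{k\le n}X_k+2bx .$$

*Proof.* Convexity gives $\mathbb E_ke^{X_k/b}\le e^{2\mathbb E_kX_k/b}$ and $\mathbb E_ke^{-X_k/b}\le e^{-\mathbb E_kX_k/(2b)}$. Apply Ville's inequality to the resulting supermartingales. ∎

The next lemma is the argument of Pinelis (1994), with a norm that is allowed to decrease over time.

**Lemma 8.** Let $\|\cdot\|_1\ge\|\cdot\|_2\ge\cdots$ be a predictable sequence of Euclidean norms on $\mathbb R^d$. Let $\xi_k$ be martingale differences with $\|\xi_k\|_k\le b$, and let $S_n=\sum_{k\le n}\xi_k$. For fixed $\eta\in(0,1/b]$, with probability at least $1-2e^{-x}$, for all $n$,
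$$\|S_n\|_n\le\eta\sum_{k\le n}\mathbb E_k\|\xi_k\|_k^2+\frac x\eta .$$
In particular, if the sum of second moments is at most a constant $v$, then $\|S_n\|_n\le2\sqrt{vx}+bx$ for all $n$, with the same probability.

*Proof.* For a Euclidean norm, the Hessian of $\Phi(y)=\cosh\|y\|$ has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$. Both are at most $\Phi(y)$. If $\|\xi\|\le1$, then $\Phi(y+t\xi)\le e^t\Phi(y)$ for $t\ge0$. Taylor's formula and $\int_0^1(1-t)e^t\,dt<1$ give
$$\Phi(y+\xi)\le\Phi(y)+\langle\nabla\Phi(y),\xi\rangle+\|\xi\|^2\,\Phi(y).$$
Apply this in the norm $\|\cdot\|_k$, with $y=\eta S_{k-1}$ and $\xi=\eta\xi_k$. Since the norms decrease,
$$\cosh(\eta\|S_n\|_n)\exp\Big(-\eta^2\sum_{k\le n}\mathbb E_k\|\xi_k\|_k^2\Big)$$
is a supermartingale that starts at one. Ville's inequality and $\cosh t\ge e^t/2$ prove the first claim. For the second, take $\eta=\min\{1/b,\sqrt{x/v}\}$. ∎
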